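# A Short Pathwise Proof of Convergence for the Continuous-time Model of a Stochastic ADMM Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the stochastic differential equation (SDE) by which Guo, Wang and Xiao model a stochastic ADMM for nonconvex composite optimization. Their main theorem states that, under the Łojasiewicz inequality and a decay condition on the noise, a bounded solution converges almost surely to a critical point of the smoothed objective and yields an approximate critical point of the original one. We give a short proof. Subtracting an exponentially damped integral of the noise turns the SDE into a forced gradient flow, and one energy identity shows that this flow has finite length. A single cluster point satisfying the Łojasiewicz inequality suffices. The same identity gives convergence of the objective values and pathwise rates. Finally, an example shows that the in-expectation rates claimed for the solution fail without a further hypothesis, and we prove a substitute.

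## 1 Introduction

We are interested in the composite problem

$$\min_{x\in\mathbb R^n} H(x):=f(x)+h(Ax),$$

where $f$ is smooth and possibly nonconvex, $h$ is weakly convex, and $A\in\mathbb R^{m\times n}$. Guo, Wang and Xiao [9] replace $h$ by its Moreau envelope $h_\mu$ and apply a stochastic proximal linearized ADMM to $H_\mu(x):=f(x)+h_\mu(Ax)$. Their model for this algorithm is the SDE

$$d\mathbf x(t)=-\frac1\lambda\nabla H_\mu(\mathbf x(t))\,dt+\frac1{\lambda\sqrt\rho}\,\sigma(\mathbf x(t))\,dW(t),\qquad \mathbf x(0)=x^0, \tag{1}$$

with fixed parameters $\lambda,\rho>0$. Their main result [9, Theorem 4] is the almost-sure convergence of $\mathbf x(t)$ to a critical point of $H_\mu$, and of a corrected trajectory $\bar{\mathbf x}(t)$ to an approximate critical point of $H$.

In the deterministic setting, convergence of gradient flows goes back to Łojasiewicz [12], whose length estimate traps a trajectory near any of its cluster points; see also [1]. Huang and Takáč [11] allowed a forcing term $g$ with $\int_t^\infty\|g\|^2\,ds=O(t^{-b})$ for some $b>1$. Extensions and rates appear in [5, 2], and Feireisl and Simondon [8] argued through the tail of the dissipation integral.

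In the stochastic setting, convex objectives were treated in [13]. The closest predecessor of [9] is the work of Dereich and Kassing [7], who also allow more general drifts. They assume a $C^2$ potential satisfying the Łojasiewicz inequality at every critical point, and a pointwise bound $O(t^{-\beta})$, $\beta>1$, on the diffusion coefficient. The hypotheses of [9] do not imply these conditions. The proof in [7] combines Itô's formula, moment bounds up to stopping times, and an analysis of paths that drop below a critical level. In discrete time, Tadić [16] and Qiu, Ma and Milzarek [15] argue pathwise. They cut time into windows, bound the noise and the iterates in each window, and derive an approximate descent inequality between windows. The proof in [9] uses an Itô inequality for nonsmooth gradients, a uniformized Łojasiewicz inequality, a comparison lemma and decay rates in expectation. It also treats certain sample-dependent constants as deterministic (see Appendix A).

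**Contributions.** We prove [9, Theorem 4] in full, as Theorem 1, from two short lemmas. Lemma 1 subtracts an Ornstein–Uhlenbeck-type process from $\mathbf x$, leaving a continuously differentiable path that solves a forced gradient flow. Lemma 2 shows that such a path converges. We need no Itô formula for the objective, no stopping times or time windows, and no uniformization. Nor do we have to prove first that the objective converges or that its gradient vanishes.

Both ingredients have precedents. Subtracting a stochastic convolution is standard for stochastic evolution equations [6], and Bravo and Cominetti [4] use a discrete analogue for fixed-point iterations. Lemma 2 is in substance the theorem of [11], and we prove it from scratch using ideas from [12, 8]. Our contribution is the observation that this subtraction turns the noise condition of [9] into the forcing condition of [11].

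As by-products we recover [9, Theorems 2 and 3] and obtain convergence rates. We also show that [9, Theorem 5] is false as stated.

**Organization.** Section 2 fixes the setting. Sections 3 and 4 contain the entire proof of the main theorem. Section 5 collects the by-products, Section 6 concludes, and Appendix A gives the counterexample.

## 2 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $s^+:=\max\{s,0\}$, and $\partial$ for the Fréchet subdifferential. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. A point $x$ is an *$\epsilon$-critical point* of $H$ if $\operatorname{dist}(0,\partial H(x))\le\epsilon$.

### 2.1 Assumption

The standing hypotheses of [9] are in force throughout.

**Assumption 1**

*(i) The functions $f$ and $h$ are bounded below, $f$ is $L_f$-smooth, $h$ is $\varrho$-weakly convex (that is, $h+\frac\varrho2\|\cdot\|^2$ is convex) and $L_h$-Lipschitz, and $0<\mu<1/\varrho$.*

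*(ii) The matrix $A$ is surjective.*

*(iii) The map $\sigma:\mathbb R^n\to\mathbb R^{n\times m}$ is bounded and Lipschitz.*

### 2.2 Moreau Envelope

Let $h_\mu(u):=\min_p\{h(p)+\frac1{2\mu}\|p-u\|^2\}$. It is standard [10, 3] that, for $\mu<1/\varrho$, the minimizer $\operatorname{prox}_{\mu h}(u)$ is unique and Lipschitz in $u$, and that

$$\nabla h_\mu(u)=\frac{u-\operatorname{prox}_{\mu h}(u)}{\mu}\in\partial h(\operatorname{prox}_{\mu h}(u)). \tag{2}$$

Consequently $F:=H_\mu/\lambda$ is bounded below and $L$-smooth for some $L>0$. With $A^\dagger:=A^T(AA^T)^{-1}$, the corrected trajectory of [9] is $\bar{\mathbf x}(t):=\Pi(\mathbf x(t))$, where $\Pi$ is the Lipschitz map

$$\Pi(x):=x-A^\dagger\big(Ax-\operatorname{prox}_{\mu h}(Ax)\big).$$

### 2.3 Stochastic Differential Equation

In (1), $W$ is an $m$-dimensional Brownian motion. The coefficients are Lipschitz, so there is a unique continuous adapted solution [14, Theorem 5.2.1]. Put

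$$G(t):=\frac{\sigma(\mathbf x(t))}{\lambda\sqrt\rho},\qquad N_t:=\int_0^tG(s)\,dW(s),\qquad U_t:=\int_t^\infty\|\sigma(\mathbf x(s))\|_{\rm F}^2\,ds.$$

Then (1) reads $\mathbf x(t)=x^0-\int_0^t\nabla F(\mathbf x(s))\,ds+N_t$. The noise condition of [9] is that, for some $C>0$ and $a>1$,

$$\mathbb E[U_t]\le C(1+t)^{-a}\qquad\forall t\ge0. \tag{3}$$

The main proof uses three textbook facts [14]:

- the Itô isometry $\mathbb E\|\int_0^tK\,dW\|^2=\int_0^t\mathbb E\|K\|_{\rm F}^2\,ds$, for bounded continuous adapted $K$;
- the integration by parts formula $\int_0^te^s\,dN_s=e^tN_t-\int_0^te^sN_s\,ds$;
- the almost-sure convergence of continuous martingales that are bounded in $L^2$.

### 2.4 Łojasiewicz Inequality

**Definition 1** *A $C^1$ function $F$ satisfies the Łojasiewicz inequality at $x^*$ with exponent $\theta\in(0,1)$ if there are $\varsigma>0$ and an open ball $B$ centered at $x^*$ such that*

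$$|F(x)-F(x^*)|^\theta\le\varsigma\|\nabla F(x)\|\qquad\forall x\in B. \tag{4}$$

In [9] the inequality is required only where $0<|F(x)-F(x^*)|<\eta$. By continuity this is equivalent, after shrinking $B$. We always take $B$ so small that $|F-F(x^*)|\le1$ on it. Then (4) also holds with any larger exponent. The property is the same for $H_\mu$ and for $H_\mu/\lambda$.

## 3 From the SDE to a Forced Gradient Flow

In this section we remove the rough part of $\mathbf x$. Define

$$\mathbf z(t):=N_t-\int_0^te^{-(t-s)}N_s\,ds=\int_0^te^{-(t-s)}G(s)\,dW(s), \tag{5}$$

where the second equality is integration by parts. Set

$$\mathbf y:=\mathbf x-\mathbf z,\qquad Z_t:=\int_t^\infty\|\mathbf z(s)\|^2\,ds.$$

**Lemma 1** *Suppose that $\mathbb E[U_0]<\infty$.*

*(i) Almost surely, $\mathbf z(t)\to0$, the path $\mathbf y$ is $C^1$, and*

$$\dot{\mathbf y}=-\nabla F(\mathbf y)+\mathbf g\qquad\text{with}\quad\|\mathbf g\|\le(L+1)\|\mathbf z\|.$$

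*(ii) Both $\mathbb E\|\mathbf z(t)\|^2$ and $\mathbb E[Z_t]$ are at most $\big(e^{-t}\,\mathbb E[U_0]+\mathbb E[U_{t/2}]\big)/(\lambda^2\rho)$.*

*(iii) If (3) holds and $1<b<a$, then $\sup_{t\ge0}(1+t)^bZ_t<\infty$ almost surely.*

*Proof.* (i) The martingale $N_t$ is bounded in $L^2$, so it converges almost surely. Its exponential average $m(t):=\int_0^te^{-(t-s)}N_s\,ds$ has the same limit, hence $\mathbf z=N-m\to0$. Moreover,

$$\mathbf y(t)=x^0-\int_0^t\nabla F(\mathbf x(s))\,ds+m(t)\qquad\text{and}\qquad\dot m=N-m=\mathbf z.$$

The claim follows with $\mathbf g:=\mathbf z+\nabla F(\mathbf y)-\nabla F(\mathbf x)$.

(ii) By (5), the Itô isometry and Tonelli's theorem,

$$\mathbb E\|\mathbf z(t)\|^2=\int_0^te^{-2(t-s)}\,\mathbb E\|G(s)\|_{\rm F}^2\,ds,\qquad \mathbb E[Z_t]=\frac12\int_0^\infty e^{-2(t-s)^+}\,\mathbb E\|G(s)\|_{\rm F}^2\,ds.$$

Each exponential is at most $e^{-t}$ for $s\le t/2$, and at most $1$ otherwise.

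(iii) By (ii) and (3), $\mathbb E[Z_t]=O((1+t)^{-a})$. Thus $S:=\sum_{k\ge0}2^{kb}Z_{2^k-1}$ has finite mean and is almost surely finite. Given $t$, choose $k$ with $2^k\le1+t<2^{k+1}$. Since $Z$ is nonincreasing, $(1+t)^bZ_t\le2^{(k+1)b}Z_{2^k-1}\le2^bS$. □

**Remark 1** *The damping in (5) is what gives the full range $a>1$. Subtracting the undamped tail $N_t-N_\infty$ also leaves a $C^1$ path, but it yields only $\mathbb E[Z_t]=O(t^{1-a})$, and the argument below would then require $a>2$.*

## 4 Almost-Sure Convergence of $\mathbf x(t)$ and $\bar{\mathbf x}(t)$

The rest of the argument is deterministic.

**Lemma 2** *Let $y:[0,\infty)\to\mathbb R^n$ be a $C^1$ path with $\dot y=-\nabla F(y)+g$, where, for some $M\ge0$ and $b>1$,*

$$\int_t^\infty\|g(s)\|^2\,ds\le M(1+t)^{-b}\qquad\forall t\ge0.$$

*Suppose that $y(t_k)\to x^*$ for some $t_k\to\infty$, and that $F$ satisfies the Łojasiewicz inequality at $x^*$. Then $y(t)\to x^*$ and $\nabla F(x^*)=0$.*

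*Proof.* Squaring $g=\dot y+\nabla F(y)$ gives the energy identity

$$\|\dot y\|^2+\|\nabla F(y)\|^2=\|g\|^2-2\frac d{dt}F(y). \tag{6}$$

Define

$$v(t):=\Big(\|\dot y(t)\|^2+\|\nabla F(y(t))\|^2+(1+t)^{-1-b}\Big)^{1/2},\qquad D(t):=\int_t^\infty v(s)^2\,ds>0.$$

Integrating (6) over $[t,t_k]$ and letting $k\to\infty$, we obtain

$$D(t)\le2|F(y(t))-F(x^*)|+(M+1)(1+t)^{-b}. \tag{7}$$

In particular $D$ is finite, $\dot D=-v^2$, and $D(t)\to0$.

Take $\theta,\varsigma,B$ from (4), and put

$$\vartheta:=\max\Big\{\theta,\frac{1+b}{2b}\Big\}.$$

Since $b>1$, we have $\frac12<\vartheta<1$. Raise (7) to the power $\vartheta$, and use the subadditivity of $s\mapsto s^\vartheta$ and (4) with exponent $\vartheta$. Whenever $y(t)\in B$, this gives

$$D^\vartheta\le2\varsigma\|\nabla F(y)\|+(M+1)(1+t)^{-(1+b)/2}\le Kv,\qquad K:=2\varsigma+M+1. \tag{8}$$

Let $\Phi:=KD^{1-\vartheta}/(1-\vartheta)$. At all such times,

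$$\|\dot y\|\le v\le Kv^2D^{-\vartheta}=-\dot\Phi. \tag{9}$$

Let $r$ be the radius of $B$. Because $y(t_k)\to x^*$ and $\Phi(t)\to0$, there is a time $T$ with $\|y(T)-x^*\|+\Phi(T)<r$. If $y$ left $B$ at a first time $T'>T$, then (9) would give

$$r=\|y(T')-x^*\|\le\|y(T)-x^*\|+\Phi(T)<r,$$

which is impossible. So (9) holds on all of $[T,\infty)$, and $y$ has finite length. It therefore converges, necessarily to $x^*$. Finally, $\int_0^\infty\|\nabla F(y)\|^2\,dt\le D(0)<\infty$ forces $\nabla F(x^*)=0$. □

We can now prove the main theorem. Let $\mathcal C_\omega$ be the set of cluster points of $\mathbf x(t,\omega)$ as $t\to\infty$.

**Theorem 1** ([9, Theorem 4]) *Assume (3). Suppose that, for almost every $\omega$, the path $\mathbf x(\cdot,\omega)$ is bounded and $H_\mu$ satisfies the Łojasiewicz inequality at each point of $\mathcal C_\omega$. Then, almost surely:*

*(i) $\mathbf x(t)$ converges to a critical point $x_\infty$ of $H_\mu$;*

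*(ii) $\bar{\mathbf x}(t)$ converges to $\bar x_\infty:=\Pi(x_\infty)$, which is an $\epsilon$-critical point of $H$ whenever $\mu\le\epsilon\sqrt{\lambda_{\min}(AA^T)}/(L_fL_h)$.*

*Proof.* (i) Fix $b\in(1,a)$, and fix a sample $\omega$ for which the hypotheses and Lemma 1(i), (iii) hold. The bounded path $\mathbf x$ has a cluster point $x_\infty$. Since $\mathbf z(t)\to0$, this is also a cluster point of $\mathbf y$. Moreover,

$$\int_t^\infty\|\mathbf g\|^2\,ds\le(L+1)^2Z_t\le M(1+t)^{-b}$$

for some finite $M=M(\omega)$. Lemma 2 gives $\mathbf y(t)\to x_\infty$ and $\nabla H_\mu(x_\infty)=0$. Hence $\mathbf x(t)=\mathbf y(t)+\mathbf z(t)\to x_\infty$.

(ii) Convergence follows from the continuity of $\Pi$. For criticality we repeat a computation of Böhm and Wright [3]. Let $p:=\operatorname{prox}_{\mu h}(Ax_\infty)$ and $w:=\nabla h_\mu(Ax_\infty)$. By (2),

$$\bar x_\infty=x_\infty-\mu A^\dagger w,\qquad A\bar x_\infty=p,\qquad w\in\partial h(p).$$

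The last two relations and the definition of the Fréchet subdifferential give $\nabla f(\bar x_\infty)+A^Tw\in\partial H(\bar x_\infty)$. Also $\|w\|\le L_h$, because $h$ is $L_h$-Lipschitz, and $A^Tw=-\nabla f(x_\infty)$ by (i). Since $\|A^\dagger w\|^2=w^T(AA^T)^{-1}w$, we conclude that

$$\operatorname{dist}(0,\partial H(\bar x_\infty))\le\|\nabla f(\bar x_\infty)-\nabla f(x_\infty)\|\le\mu L_f\|A^\dagger w\|\le\frac{\mu L_fL_h}{\sqrt{\lambda_{\min}(AA^T)}}\le\epsilon.\qquad\square$$

**Remark 2** *The proof uses only one cluster point, as does the discrete-time result of [15]. Thus, under (3) alone, both conclusions hold for almost every $\omega$ such that $\mathcal C_\omega$ contains a point at which $H_\mu$ satisfies the Łojasiewicz inequality.*

## 5 Further Convergence Properties

Nothing in this section is needed for Theorem 1. We will pass between $\mathbf x$ and $\mathbf y$ through two consequences of $L$-smoothness:

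$$\|\nabla F(\mathbf x)-\nabla F(\mathbf y)\|\le L\|\mathbf z\|,\qquad|F(\mathbf x)-F(\mathbf y)|\le\|\nabla F(\mathbf y)\|\,\|\mathbf z\|+\frac L2\|\mathbf z\|^2. \tag{10}$$

### 5.1 Convergence of $H_\mu(\mathbf x(t))$

**Theorem 2** *If $\mathbb E[U_0]<\infty$, then $\nabla H_\mu(\mathbf x(t))\to0$ almost surely, and $H_\mu(\mathbf x(t))$ converges almost surely and in $L^1$ to a random variable $H_{\mu,\infty}$.*

*Proof.* By (6),

$$2F(\mathbf y(t))+\int_0^t\big(\|\dot{\mathbf y}\|^2+\|\nabla F(\mathbf y)\|^2\big)\,ds=2F(x^0)+\int_0^t\|\mathbf g\|^2\,ds.$$

By Lemma 1, the integral on the right increases to an integrable limit. So does the one on the left, because $F$ is bounded below. Hence $F(\mathbf y(t))$ converges almost surely and in $L^1$.

Almost surely $\dot{\mathbf y}$ is square integrable on $[0,\infty)$, so $\mathbf y$ is uniformly continuous. Then $\nabla F(\mathbf y)$ is uniformly continuous and square integrable, and so tends to zero. The almost-sure claims now follow from (10) and $\mathbf z(t)\to0$.

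Finally, the inequality $\|\nabla F\|^2\le2L(F-\inf F)$ for $L$-smooth functions shows that $\mathbb E\|\nabla F(\mathbf y(t))\|^2$ is bounded, while $\mathbb E\|\mathbf z(t)\|^2\to0$ by Lemma 1(ii). By (10) and the Cauchy–Schwarz inequality, $\mathbb E|F(\mathbf x(t))-F(\mathbf y(t))|\to0$. □

**Remark 3** *Theorem 2 contains [9, Theorem 2]. It also implies [9, Theorem 3], which bounds $\mathbb E|H_\mu(\mathbf x(t))-H_{\mu,\infty}|$ by a positive function plus a constant $c/\rho$ after a sufficiently large time. For the given $\rho$, convergence in $L^1$ yields such a bound with any $c>0$.*

### 5.2 Convergence Rates under Łojasiewicz Inequality

For $\theta\in(0,1)$ and $b>1$, let $\vartheta=\max\{\theta,\frac{1+b}{2b}\}$ as before, and set

$$\gamma(\theta,b):=\frac{1-\vartheta}{2\vartheta-1}=\begin{cases}\frac{b-1}2,&\theta\in(0,\frac12],\\[2pt] \min\big\{\frac{b-1}2,\frac{1-\theta}{2\theta-1}\big\},&\theta\in(\frac12,1).\end{cases}$$

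**Theorem 3** *Let the hypotheses of Theorem 1 hold.*

*(i) Fix $b\in(1,a)$. Almost surely $\|\mathbf x(t)-x_\infty\|=O(t^{-\gamma(\theta,b)})$, where $\theta$ is a Łojasiewicz exponent at $x_\infty$. Both $\theta$ and the implied constant may depend on $\omega$.*

*(ii) Suppose in addition that there are deterministic $\theta\in[\frac12,1)$ and $\varsigma,T>0$ with*

$$\mathbb E\big[|F(\mathbf x(t))-F(x_\infty)|^{2\theta}\big]\le\varsigma^2\,\mathbb E\|\nabla F(\mathbf x(t))\|^2\qquad\forall t\ge T. \tag{11}$$

*Then $\mathbb E\|\mathbf x(t)-x_\infty\|=O(t^{-\gamma(\theta,a)})$.*

*The same bounds hold for $\bar{\mathbf x}(t)-\bar x_\infty$.*

*Proof.* Since $\Pi$ is Lipschitz, it suffices to treat $\mathbf x$.

(i) We continue the proof of Lemma 2 with $y=\mathbf y$. For $t\ge T$, (8) gives

$$\frac d{dt}D^{1-2\vartheta}=(2\vartheta-1)v^2D^{-2\vartheta}\ge\frac{2\vartheta-1}{K^2}.$$

Thus $D(t)=O(t^{-1/(2\vartheta-1)})$, and (9) yields

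$$\int_t^\infty v\,ds\le\Phi(t)=O(t^{-\gamma(\theta,b)}). \tag{12}$$

This bounds $\|\mathbf y(t)-x_\infty\|$.

To bound $\mathbf z$, let $R_t:=\sup_{s,s'\ge t}\|N_s-N_{s'}\|^2$. Doob's $L^2$ inequality gives $\mathbb E[R_t]\le16\,\mathbb E[U_t]/(\lambda^2\rho)$. As $R$ is nonincreasing, the argument for Lemma 1(iii) shows that $R_t=O(t^{-b})$ almost surely. Write

$$\mathbf z(t)=e^{-t}(N_t-N_0)+\int_0^te^{-(t-s)}(N_t-N_s)\,ds$$

and split the integral at $t/2$. This gives $\|\mathbf z(t)\|\le2e^{-t/2}R_0^{1/2}+R_{t/2}^{1/2}=O(t^{-b/2})$, which suffices because $\gamma(\theta,b)<b/2$.

(ii) Take $b=a$ and redefine

$$v(t)^2:=\mathbb E\big[\|\dot{\mathbf y}(t)\|^2+\|\nabla F(\mathbf y(t))\|^2+\|\mathbf z(t)\|^2\big]+(1+t)^{-1-a},\qquad D(t):=\int_t^\infty v^2\,ds.$$

By Lemma 1(ii) and the proof of Theorem 2, $D(0)<\infty$. For $t\ge T$ and suitable deterministic constants $c,c'$,

$$D(t)\le2\,\mathbb E|F(\mathbf y(t))-F(x_\infty)|+c(1+t)^{-a}\le c'\big(v^2+v^{1/\theta}+v^{2a/(1+a)}\big).$$

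The first inequality comes from (6) and Lemma 1. For the second, (10) bounds both $\mathbb E|F(\mathbf y)-F(\mathbf x)|$ and $\mathbb E\|\nabla F(\mathbf x)\|^2$ by multiples of $v^2$. Then (11) and Jensen's inequality bound $\mathbb E|F(\mathbf x)-F(x_\infty)|$ by a multiple of $v^{1/\theta}$.

If $v\le1$, we get $D\le3c'v^{1/\vartheta}$. If $v>1$, we have $D\le D(0)v^{1/\vartheta}$. So $D^\vartheta\le Kv$ on $[T,\infty)$ for some $K$. Since $D$ is positive and absolutely continuous, (12) follows as before. Therefore, by Lemma 1(ii),

$$\mathbb E\|\mathbf x(t)-x_\infty\|\le\int_t^\infty v\,ds+\mathbb E\|\mathbf z(t)\|=O(t^{-\gamma(\theta,a)})+O(t^{-a/2}).\qquad\square$$

**Remark 4** *Under the hypotheses of Theorem 1 alone, [9, Theorem 5] asserts that $\mathbb E\|\mathbf x(t)-x_\infty\|$ is $O(t^{-a/2})$ for $\theta\le\frac12$, and $O(t^{-a/2}+t^{-(1-\theta)/(2\theta-1)})$ for $\theta>\frac12$. Appendix A disproves this. Up to scaling, our extra hypothesis (11) is inequality (27) of [9], on which the argument there relies. With it we recover the exponent $\frac{1-\theta}{2\theta-1}$, but our noise exponent is $\frac{a-1}2$. We do not know whether (11) implies the bound with $\frac a2$.*

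## 6 Conclusion

We proved the almost-sure convergence theorem of [9] by one change of variables and one energy identity. Probability enters only through the second moment and the limit of the damped noise $\mathbf z$. The Łojasiewicz inequality is applied to one path at one point, so its constants may depend freely on the sample. The argument also gives pathwise rates, whereas polynomial rates in expectation require an additional hypothesis such as (11).

## A A Counterexample to the In-Expectation Rates

**Proposition 1** *There is an instance satisfying the hypotheses of Theorem 1 for every $a>1$, in which $H_\mu$ is real analytic and has Łojasiewicz exponent $\frac12$ at every point, but*

$$\mathbb E\|\mathbf x(t)-x_\infty\|\ge e^{-c\sqrt{\log t}}\qquad\forall t\ge2$$

*for some $c>0$. In particular, this expectation is not $O(t^{-\delta})$ for any $\delta>0$.*

*Proof.* Take $n=2$, $m=1$, $h\equiv0$, $A=(\frac12,0)$ and $\lambda=\rho=1$. Then $H=H_\mu=f$ and $\bar{\mathbf x}=\mathbf x$, and the requirement $\lambda>\|A\|_{\rm F}^2$ of [9] is met. Let $x^0=(0,2)$ and

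$$f(p,q):=\phi(p)+\frac{q^2}2,\qquad\phi(p):=\int_0^pse^{-s^4}\,ds,\qquad\sigma(p,q):=\begin{pmatrix}\min\{(q-1)^+,1\}\\0\end{pmatrix}.$$

The function $f$ is nonnegative and analytic, with bounded Hessian, so Assumption 1 holds. Its only critical point is the origin, where the Hessian is the identity. Hence (4) holds at every point with $\theta=\frac12$.

Write $\mathbf x=(p,q)$. Then $q(t)=2e^{-t}$, so the noise vanishes from time $t_0:=\log2$ on, and (3) holds for every $a>1$. After $t_0$ we have $\dot p=-pe^{-p^4}$, so $|p|$ decreases to zero. Thus every path is bounded and $x_\infty=0$.

Since $|\phi'|\le1$ and $t_0<1$, we have $p(t_0)\ge\xi-1$, where

$$\xi:=\int_0^{t_0}(2e^{-s}-1)\,dW(s)$$

is a centered Gaussian variable of positive variance. Fix $t\ge2$ and put $R:=(2\log t)^{1/4}\in[1,t]$. As $\phi'$ decreases on $[1,\infty)$, we have $0<\phi'\le R/t^2\le1/t$ on $[R,\infty)$.

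On the event $\{\xi\ge R+2\}$ we have $p(t_0)\ge R+1$, and $p$ then needs at least $t$ units of time to reach $R$. Hence $p(t)\ge R\ge1$ on this event. By the Gaussian tail lower bound, for some constant $c_0>0$,

$$\mathbb E\|\mathbf x(t)\|\ge\mathbb P(p(t)\ge1)\ge\mathbb P(\xi\ge R+2)\ge e^{-c_0R^2}=e^{-c_0\sqrt{2\log t}}.\qquad\square$$

**Remark 5** *In inequality (26) of [9], the starting time and the Łojasiewicz constants depend on $\omega$, but they are treated as deterministic in passing to (27). In the example, $H_{\mu,\infty}=0$ and $\mathbb E[H_\mu(\mathbf x(t))]\ge\phi(1)e^{-c\sqrt{\log t}}$. So estimate (38) of [9], from which Theorem 4 is derived there, also fails. That theorem is nevertheless true, by Sections 3 and 4.*
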